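\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,boxedminipage}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Grow}{\mathsf{Grow}}
\newcommand{\Smooth}{\mathsf{Smooth}}
\newcommand{\Descend}{\mathsf{Descend}}
\newcommand{\unif}{\mathsf{u}}
\newcommand{\rLS}{\rho_{\mathrm{LS}}}
\newcommand{\rMLS}{\rho_{\mathrm{MLS}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newenvironment{mybox}
{\begin{center}\begin{boxedminipage}{1.0\linewidth}}
{\end{boxedminipage}\end{center}}

\begin{document}

\title{Estimating log-Sobolev constants using random nets}
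\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give randomized approximation algorithms for the optimal constants in entropy inequalities on a finite state space. They apply to the log-Sobolev and modified log-Sobolev constants of a Markov chain, to the fraction of relative entropy that a classical channel must destroy, and to the hypercontractive gap of a Markov operator. The input is an explicit table of probabilities or rates and is otherwise arbitrary. Each constant, however small, can be approximated within a factor $2+\eps$ in polynomial time and within a factor $1+\eps$ in quasipolynomial time, for every fixed $\eps>0$. To our knowledge no polynomial-time constant-factor approximation was known for any of them.

As in the work of Brand\~ao and Harrow on operator norms, the algorithm evaluates the objective on a net. Here a net that covers the possible optimizers would be exponentially large. Ours consists instead of the outputs of short random programs, and we show that it contains a good test distribution without having to approximate an optimal one. As an application, nets give a polynomial-time Monte Carlo bound on the value of the Khot--Vishnoi unique games, a task for which Brand\~ao and Harrow knew only how to use the Sum-of-Squares hierarchy.
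\end{abstract}

\section{Introduction}

The rate at which a Markov chain contracts variance is its spectral gap. It is an eigenvalue, so it can be computed efficiently. For most purposes in probability and information theory one would rather know the rate at which the chain contracts \emph{entropy}. That rate gives sharper mixing times, Gaussian concentration and expansion of small sets. But it is the minimum of a ratio of two convex functions, and it has been determined for few chains.

Such constants are closely tied to hypercontractive operator norms. Brand\~ao and Harrow~\cite{BH15} showed that these norms can be estimated by enumerating a small net, and gave mixing times and small-set expansion as motivations. Their estimates are additive, and the error is generally too large to decide whether an operator is hypercontractive. In this paper we use nets to obtain multiplicative estimates for the following three quantities.

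\medskip
\textbf{Entropy Contraction:} Let $\mu$ be a strictly positive distribution on a set $\Omega$ of size $N\ge2$, and let $P(y|x)$ be a channel from $\Omega$ to a finite set. With $D$ the relative entropy, put
\begin{equation}\label{eq:delta}
\Delta(\nu\|w):=D(\nu\|w)-D(\nu P\|wP),\qquad
\delta=\delta(\mu,P):=\inf_{\nu\ne\mu}\frac{\Delta(\nu\|\mu)}{D(\nu\|\mu)} .
\end{equation}
Then $1-\delta$ is the constant in the strong data processing inequality~\cite{AG76,Rag16}. If $P$ erases a random block of coordinates, $\delta$ is the constant in the block factorization of entropy~\cite{CP21}. Usually $\delta$ is small and one wants to know $1/\delta$, so an additive estimate is of little use.

\medskip
\textbf{Log-Sobolev Constants:} Consider a Markov chain on $\Omega$ with jump rates $\ell(x,x')$ and stationary distribution $\mu>0$. It need not be reversible. With $\mathcal E(f,g):=\sum_{x\neq x'}\mu(x)\ell(x,x')f(x)(g(x)-g(x'))$, its log-Sobolev and modified log-Sobolev constants~\cite{DS96,BT06} are
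\begin{equation}
\rLS:=\inf_f\frac{\mathcal E(\sqrt f,\sqrt f)}{\Ent f},\qquad
\rMLS:=\inf_f\frac{\mathcal E(f,\log f)}{\Ent f},
\end{equation}
where $f$ ranges over positive nonconstant functions and $\Ent f:=\E_\mu f\log (f/\E_\mu f)$.

\medskip
\textbf{Hypercontractivity:} For a nonconstant pair $(A,B)$ of finitely valued random variables, let $p^*\in[1,2]$ be the least $p$ such that
\begin{equation}\label{eq:hyper}
\E f(A)g(B)\le\|f(A)\|_p\,\|g(B)\|_p\qquad\text{for all }f,g\ge0 .
\end{equation}
Equivalently, the conditional expectation operator has $p\to p/(p-1)$ norm one. Since $p=2$ always works, we call $2-p^*$ the \emph{hypercontractive gap}.

\subsection{Summary of Results}

In all results the input is an explicit table of rational numbers of total bit length $s$, and the algorithms are randomized.

\medskip
\textbf{Entropy contraction by nets:} For fixed $k\ge1$ and $\eps>0$ we approximate $\delta$ within a factor $1+1/k+\eps$ in time $\poly(s)\exp(O((\log N)^k))$ (Theorem~\ref{thm:main}). Taking $k=1$ gives a factor $2+\eps$ in polynomial time. Taking $k$ large gives a quasipolynomial-time approximation scheme. The constant $\delta$ and the entries of $\mu$ may be exponentially small in $s$.

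\medskip
\textbf{Markov chains:} The same guarantee holds for $\rLS$ and $\rMLS$ (Corollary~\ref{cor:ls}).

\medskip
\textbf{Hypercontractivity and unique games:} The same guarantee holds for $2-p^*$ (Corollary~\ref{cor:hyper}). This yields a polynomial-time upper bound, correct with high probability, on the value of any unique game. For the Khot--Vishnoi games with $R$ labels and (untruncated) noise $\eta$ the bound is at most $R^{-\eta/3}$ (Corollary~\ref{cor:ug}).

\medskip
We do not obtain a factor $1+\eps$ in polynomial time, and we prove no hardness result. The results do not cover quantum channels or chains that are described succinctly.

\subsection{Comparison with prior work}

Write $\mu_*:=\min_x\mu(x)$. Table~\ref{tab} lists the efficient worst-case guarantees known to us.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Constants & Factor & Time\\
\midrule
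spectral gap~\cite{DS96} & $\delta,\rLS,\rMLS$ & $O(\log(1/\mu_*))$ & polynomial\\
$L^2$ mixing time~\cite{DS96} & $\rLS$ & $O(1+\log\log(1/\mu_*))$ & polynomial\\
this work & $\delta,\rLS,\rMLS$ & $2+\eps$ & polynomial\\
this work & $\delta,\rLS,\rMLS$ & $1+\eps$ & quasipolynomial\\
\bottomrule
\end{tabular}
\caption{Multiplicative approximations. The constants attached to a single chain can differ by unbounded factors~\cite{CCGP24}, so an estimate of one does not by itself estimate the others.}\label{tab}
\end{table}

Hermon and Peres~\cite{HP18} characterize $\rLS$ up to a constant factor for reversible chains, but by an optimization over all subsets of $\Omega$. Faust and Fawzi~\cite{FF21} compute certified lower bounds on log-Sobolev constants by Sum-of-Squares (SoS) relaxations. We know of no worst-case approximation guarantee for those relaxations at polynomial size.

For nonnegative matrices, $p\to q$ norms can be computed efficiently when $q\le p$~\cite{BV11,OV25,PS26}, which excludes the hypercontractive range. In that range the known efficient algorithms have additive error~\cite{BBH12,BH15} or lose polynomial factors~\cite{BGGLT17,HT26}. Barak et al.~\cite{BBH12} showed that constant-degree SoS proves hypercontractivity on the cube and hence bounds the value of the Khot--Vishnoi games. Bafna et al.~\cite{BBKSS21} solve unique games on graphs for which such a proof is assumed to exist. Brand\~ao and Harrow listed the Khot--Vishnoi games among the few cases where nets had not matched hierarchies; enumeration over an eigenspace~\cite{Kol11,ABS10} takes quasipolynomial time there.

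Several ingredients have antecedents. The descent step of Section~\ref{sec:warm} is a proximal version of the concave-convex procedure~\cite{YR03}. Guessing a few points of a hidden solution and propagating them is the idea behind the densest subgraph algorithm of Bhaskara et al.~\cite{BCCFV10}. Conditioning until more conditioning stops helping is the principle of global correlation rounding~\cite{BRS11}. We order the steps by their rate of progress, in analogy with the Harder--Narasimhan filtration. Lemma~\ref{lem:flat} plays the part of Rothaus's lemma~\cite{Rot85}.

\subsection{Notation}

Logarithms are natural, $\unif$ is the uniform distribution on $\Omega$, and $\mathbf 1_x$ is the point mass at $x$. Products and quotients of vectors are entrywise. We discard outputs $y$ with $\mu P(y)=0$. Data processing gives $\Delta\ge0$. The function $\Delta(\cdot\|\mu)$ is convex, because it is a linear function minus the conditional entropy of the input given the output. Also $D(\nu\|\mu)\le\log(1/\mu_*)$.

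For a distribution $\pi$ on $\Omega$ and a function $\varphi$ on its support, put
\begin{equation}\label{eq:T}
(T_\pi\varphi)(x):=\sum_yP(y|x)\,\frac{((\pi\varphi)P)(y)}{(\pi P)(y)} .
\end{equation}
This is a stochastic matrix on the support of $\pi$, and it preserves $\pi$. Let $\delta_2$ be the spectral gap of $T_\mu$. Thus $\delta_2$ is the largest constant with $\E(g(x)-g'(y))^2\ge\delta_2\Var_\mu g$ for all functions $g,g'$, where $x\sim\mu$ and $y\sim P(\cdot|x)$.

\section{Warmup: rounding a nearby distribution}\label{sec:warm}

Fix a trial value $\lambda>0$ and a number $\beta\in(0,1)$, and let $\tau:=\beta/\lambda$. Call a distribution $w$ a \emph{witness} if $\Delta(w\|\mu)<\lambda D(w\|\mu)$. A witness proves that $\delta<\lambda$. We first show how to find one starting from an approximation to one.

\begin{mybox}
\begin{algorithm}[Descent step]\mbox{}
\begin{description}
\item[Input:] A strictly positive distribution $w$.
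\item[Output:] The distribution $\Descend(w)$ that minimizes the strictly convex function
\[
v\ \mapsto\ D(v\|w)+\tau\Delta(v\|\mu)-\beta\E_v\log(w/\mu).
\]
We write $\Theta(w)$ for the minimum value.
\end{description}
\end{algorithm}
\end{mybox}

\begin{thm}\label{thm:warm}
Suppose that for some $\nu$ and some $\theta>0$ we have $\Delta(\nu\|\mu)\le(1-\theta)\lambda D(\nu\|\mu)$ and $D(\nu\|w)<\frac{\beta\theta}{1+\beta}D(\nu\|\mu)$. Then $\Descend(w)$ is a witness.
\end{thm}

The proof uses two quantities that are linear in $\nu$. Let
$c_w(x):=\log\frac{w(x)}{\mu(x)}-\sum_yP(y|x)\log\frac{wP(y)}{\mu P(y)}$ and
\begin{align}
L(\nu,w)&:=\E_\nu\log(w/\mu)=D(\nu\|\mu)-D(\nu\|w),\label{eq:L}\\
C(\nu,w)&:=\tau\E_\nu c_w=\tau\Delta(\nu\|\mu)-\tau\Delta(\nu\|w).\label{eq:C}
\end{align}

\begin{lem}[Descent]\label{lem:descend}
The distribution $w'=\Descend(w)$ is strictly positive, and for every $\nu$
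\begin{equation}\label{eq:descend}
L(\nu,w')+C(\nu,w')=(1+\beta)L(\nu,w)+\Theta(w).
\end{equation}
Moreover $\Theta(w)\ge\tau\bigl(\Delta(w'\|\mu)-\lambda D(w'\|\mu)\bigr)\ge-\beta\log(1/\mu_*)$. In particular $w'$ is a witness if $\Theta(w)<0$.
\end{lem}

\begin{proof}
At a boundary point of the simplex $D(\cdot\|w)$ has derivative $-\infty$ towards the interior, while the other terms are finite and convex. So $w'$ is interior. The gradient of $\Delta(\cdot\|\mu)$ at $w'$ is $c_{w'}$. Hence
\[
\log(w'/w)+\tau c_{w'}-\beta\log(w/\mu)
\]
is constant on $\Omega$. Averaging against $w'$ shows that the constant is $\Theta(w)$, and averaging against $\nu$ gives \eqref{eq:descend}. Finally, \eqref{eq:L} gives
$\Theta(w)=(1+\beta)D(w'\|w)+\tau\Delta(w'\|\mu)-\beta D(w'\|\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
By \eqref{eq:L} and \eqref{eq:C}, the left side of \eqref{eq:descend} is at most $(1+\beta-\beta\theta)D(\nu\|\mu)$. The term $(1+\beta)L(\nu,w)$ is larger than this. So $\Theta(w)<0$.
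\end{proof}

A covering net in relative entropy would therefore solve the problem. But when $\mu$ is uniform, covering even the uniform distributions on sets of size $N/2$ to small constant accuracy takes $\exp(\Omega(N))$ points. The next section dispenses with covering.

\section{Algorithm for entropy contraction}

We need one more operation. For a distribution $\pi$ let
\[
R_\pi:=\bigl((1+\tau)I-\tau T_\pi\bigr)^{-1}=\frac1{1+\tau}\sum_{j\ge0}\Bigl(\frac{\tau}{1+\tau}\Bigr)^jT_\pi^j ,
\]
which is again stochastic and preserves $\pi$. For strictly positive distributions $w,v$ define the strictly positive distribution
\[
\Smooth(w,v):=w\cdot R_w(v/w).
\]

We also need to know that it suffices to look for test distributions that are neither very close to $\mu$ nor very heavy-tailed.

\begin{dfn}
A distribution $\nu$ is \emph{$c$-flat} if $D(\nu\|\mu)\ge c\,\bigl(1+\log\max_x\nu(x)/\mu(x)\bigr)$.
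\end{dfn}

\begin{lem}\label{lem:flat}
We have $\mu_*\delta_2/4\le\delta\le\delta_2$. For every $\eps>0$ there is $c=c(\eps)\in(0,1)$, independent of $(\mu,P)$, such that either $\delta_2\le(1+\eps)\delta$, or some $c$-flat $\nu$ has $\Delta(\nu\|\mu)\le(1+\eps)\delta D(\nu\|\mu)$.
\end{lem}

The proof is in Appendix~\ref{app:flat}. From now on fix a real $k\ge1$ and a rational $\eps\le1/10$ that is sufficiently small in terms of $k$. Set $c=c(\eps)$, which we may take to be rational, and set $\beta=\eps^2$ and $\xi=\eps c$.

\begin{mybox}
\begin{algorithm}[Algorithm for estimating $\delta(\mu,P)$]\label{alg:main}\mbox{}
\begin{description}
\item[Input:] $\mu$ and $P$, of bit length $s$.
\item[Output:] An estimate $\hat\delta$.
\end{description}
\begin{enumerate}
\item Compute $\delta_2$. If it is zero, output zero.
\item For each power $\lambda$ of $1+\eps$ in $[\mu_*\delta_2/4,\,8\delta_2]$, set $\tau=\beta/\lambda$ and run $\Grow(\mu)$ independently $\poly(s)\exp(O((\log N)^k))$ times. Let $\mathcal N$ be the set of all results.
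\item Output the least of $\delta_2$ and the ratios $\Delta(w\|\mu)/D(w\|\mu)$ for $w\in\mathcal N\setminus\{\mu\}$.
\end{enumerate}
The procedure $\Grow(w)$ picks one of five instructions uniformly at random:
\begin{description}
\item[\quad idle:] return $w$;
\item[\quad seed:] draw $x\sim(w+\unif)/2$ and return $(1-\xi)\mathbf 1_x+\xi\unif$;
\item[\quad descend:] return $\Descend(w)$;
\item[\quad smooth:] return $\Smooth(w,\Grow(w))$;
\item[\quad compose:] return $\Grow(\Grow(w))$.
\end{description}
\end{algorithm}
\end{mybox}

A call to $\Grow$ makes $3/5$ recursive calls on average, so the total number of calls has exponentially decaying tails. Our main result is the following.

\begin{thm}\label{thm:main}
For fixed $k\ge1$ and sufficiently small $\eps>0$, Algorithm~\ref{alg:main} can be implemented in time $\poly(s)\exp(O((\log N)^k))$, with constants depending on $k$ and $\eps$. It always outputs $\hat\delta\ge\delta$, and with probability at least $1-2^{-s}$,
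\[
\hat\delta\le\Bigl(1+\frac1k+O_k(\eps)\Bigr)\delta .
\]
\end{thm}

We give the applications first and then the proof.

\subsection{Consequences of Theorem~\ref{thm:main}}

We will use the function $\Phi(a,m):=a\log(a/m)-a+m$. It is nonnegative, jointly convex and homogeneous of degree one. For $f>0$ let
\[
\Delta[f]:=\sum_y\mu P(y)\Ent_{\mu(\cdot|y)}f .
\]
If $\nu=f\mu$ is a distribution, then $\Ent f=D(\nu\|\mu)$ and $\Delta[f]=\Delta(\nu\|\mu)$. Hence $\delta=\inf_f\Delta[f]/\Ent f$.

\subsubsection{Log-Sobolev constants}

\begin{cor}\label{cor:ls}
Fix $k\ge1$ and $\eps>0$. Given the rates and a strictly positive stationary distribution of a Markov chain on $N$ states, both $\rLS$ and $\rMLS$ can be approximated within a factor $1+1/k+\eps$ in randomized time $\poly(s)\exp(O((\log N)^k))$.
\end{cor}

\begin{proof}
By stationarity, both numerators have the form $\sum_{x\ne x'}\mu(x)\ell(x,x')\Psi(f(x),f(x'))$. For $\rLS$ we have $\Psi(a,b)=\frac12(\sqrt a-\sqrt b)^2$, and for $\rMLS$ we have $\Psi=\Phi$. We approximate them by entropy losses of channels.

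Let $B_p(a,b)$ be the entropy $\Ent$ of a function that equals $a$ with probability $p$ and $b$ otherwise. Any finite sum $\sum_ja_jB_{p_j}(f(x_j),f(x_j'))$ with $a_j>0$ and $x_j\ne x_j'$ equals $A\,\Delta[f]$ for an explicit channel, where $A=\sum_ja_j/\mu_*$. The channel outputs the symbol $j$ with probability $a_jp_j/(A\mu(x_j))$ on input $x_j$, and with probability $a_j(1-p_j)/(A\mu(x_j'))$ on input $x_j'$. With the remaining probability it outputs its input.

Next we bound the range of $f$. Normalize so that $\E f=1$. All our numerators, including $\Delta[f]$, are convex, homogeneous and zero on constants. So they do not increase when $f$ is replaced by $f+t$ with $t>0$. For a small enough $t=t(\eps)$ we have $\Phi(a+t,1+t)\ge(1-\eps)\Phi(a,1)$ for all $a\ge0$: compare second derivatives for $a\ge1/2$, and use uniform continuity for $a\le1/2$. Thus $\Ent(f+t)\ge(1-\eps)\Ent f$. Up to a factor $1-\eps$, every infimum may therefore be restricted to functions with $\max f/\min f\le M:=1+1/(t\mu_*)$.

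It remains to approximate $\Psi(a,b)$ within a factor $1+O(\eps)$, for $a/b\in[1/M,M]$, by a positive combination of the $B_p$. All these functions vanish at $a=b$ together with their first derivatives in $a$. So it suffices to approximate second derivatives, and
\[
\partial_a^2B_p=\frac{p(1-p)b}{a\,(pa+(1-p)b)} .
\]
For $\Psi=\Phi$ we have $\partial_a^2\Psi=1/a$, and $B_p/p$ works with $p=\eps/M$. For $\Psi=\frac12(\sqrt a-\sqrt b)^2$, put $p(v)=1/(1+e^v)$. Then
\[
\partial_a^2\Psi=\frac{\sqrt b}{4a^{3/2}}
=\frac{b}{4\pi a}\int_{-\infty}^\infty\frac{e^{v/2}}{a+e^vb}\,dv
=\frac1{4\pi}\int_{-\infty}^\infty\frac{e^{v/2}}{1-p(v)}\,\partial_a^2B_{p(v)}\,dv .
\]
As a function of $v$ the integrand is proportional to $1/\cosh\bigl((v-\log(a/b))/2\bigr)$. A Riemann sum with step $\eps$ over $|v|\le\log(M/\eps^2)$ therefore has relative error $O(\eps)$. So does rounding the weights and the numbers $p(v)$, $1-p(v)$ to relative accuracy $\eps$.

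In both cases we get a channel with $N$ inputs and bit length $\poly(s)$. Apply Theorem~\ref{thm:main} and rescale $\eps$.
\end{proof}

\subsubsection{Hypercontractivity and unique games}

Given $(A,B)$, let $\mu$ be its law and let $\Omega$ be the support of $\mu$. Let $P$ output $(1,A)$ or $(2,B)$, each with probability $1/2$. Writing $\nu_1,\nu_2$ for marginals, we have $D(\nu P\|\mu P)=\frac12(D(\nu_1\|\mu_1)+D(\nu_2\|\mu_2))$.

\begin{cor}\label{cor:hyper}
Fix $k\ge1$ and $\eps>0$. Given the law of $(A,B)$, with support size $N\ge 2$, the gap $2-p^*$ can be approximated within a factor $1+1/k+\eps$ in randomized time $\poly(s)\exp(O((\log N)^k))$.
\end{cor}

\begin{proof}
By the duality between Brascamp--Lieb inequalities and subadditivity of entropy~\cite{CC09}, \eqref{eq:hyper} holds if and only if $D(\nu_1\|\mu_1)+D(\nu_2\|\mu_2)\le pD(\nu\|\mu)$ for every $\nu$ on $\Omega$. Hence $2-p^*=2\delta$.
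\end{proof}

A unique game with $R\ge2$ labels is a distribution over triples $(u,v,\pi)$, where $u,v$ are vertices and $\pi$ is a permutation of $[R]$. Its value is the maximum of $\Pr[\pi(h(u))=h(v)]$ over labelings $h$. Its \emph{label-extended pair} is $A=(u,i)$, $B=(v,\pi(i))$, with $i\in[R]$ uniform. For the Khot--Vishnoi game~\cite{KV05} with noise $\eta\le1/2$, taken without deleting pairs at atypical distance, $A$ is a uniform point of $\{\pm1\}^R$ and $B$ is obtained by flipping each coordinate independently with probability $\eta$.

\begin{cor}\label{cor:ug}
There is a randomized polynomial-time algorithm that, given any unique game, outputs a number which is at least its value with probability $1-2^{-s}$. On the Khot--Vishnoi game the output is always at most $R^{-\eta/3}$.
\end{cor}

\begin{proof}
Let $\delta$ belong to the label-extended pair. Take a labeling of value $\omega>0$, and let $\nu$ be $\mu$ conditioned on both $A$ and $B$ agreeing with it. Then $D(\nu\|\mu)=\log(R/\omega)$, and both marginals have relative entropy at least $\log R$. So $(1-\delta)\log(R/\omega)\ge\log R$, which implies $\omega\le R^{-\delta}$.

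Run Algorithm~\ref{alg:main} with $k=1$ and output $R^{-\hat\delta/3}$. With probability $1-2^{-s}$ we have $\hat\delta\le3\delta$. On the noisy cube, the hypercontractivity theorem gives $p^*=2-2\eta$~\cite{OD14}, so $\hat\delta\ge\delta=\eta$.
\end{proof}

Unlike the SoS bound of~\cite{BBH12}, this bound is Monte Carlo and does not come with a checkable certificate.

\subsection{Proof of Theorem~\ref{thm:main}}

We work in exact arithmetic and treat rounding in Appendix~\ref{app:precision}. The theorem will follow from the next proposition.

\begin{prop}\label{prop:main}
There is a constant $A_k$, depending only on $k$, with the following property. Suppose that $\nu_0$ is $c$-flat and
\begin{equation}\label{eq:assume}
0<(1+1/k+A_k\eps)\,\Delta(\nu_0\|\mu)\le\lambda D(\nu_0\|\mu).
\end{equation}
Then $\Grow(\mu)$ returns a witness with probability at least $\exp(-O((\log N)^k))/\log(1/\mu_*)$.
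\end{prop}

The idea is to let a helper, who knows $\nu_0$ and a sample $x\sim\nu_0$, bias the random choices of $\Grow$. The algorithm holds a distribution $w$, and the choices made so far leave a posterior distribution $\nu$ for $x$. The helper brings $w$ and $\nu$ together, moving both. If $w$ never leads to a witness along the way, we deduce a lower bound on $\Delta(\nu_0\|\mu)$ that contradicts \eqref{eq:assume}. We define the helper's moves, prove two lemmas about modifying them, and then choose the moves.

\subsubsection{Moves}

A \emph{transcript} $B$ lists all random choices in a terminating run of $\Grow(w)$. Let $Q_w(B)$ be its probability and $w_B$ its output.

\begin{dfn}
A \emph{state} is a pair $\sigma=(\nu,w)$ of distributions on $\Omega$ with $w>0$. A \emph{move} from $\sigma$ is a finitely supported joint distribution of $x\sim\nu$ and a transcript $B$. It leads to the random state $\sigma_B=(\nu_B,w_B)$, where $\nu_B$ is the law of $x$ given $B$. Its \emph{cost} is $\max_B\log(\Pr[B]/Q_w(B))\ge0$. For a function $F$ of states, its \emph{$F$-gain} is $F(\sigma)-\E F(\sigma_B)$.
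\end{dfn}

When the current state is itself random, a move means a choice of move for each of the finitely many histories. We then average the gains and take the maximum of the costs.

The instructions idle and descend give moves of cost $\log5$ that leave $\nu$ unchanged. By the instruction compose, a move $M$ followed by a move $M'$ is a single move. Its cost is at most $\cost(M)+\cost(M')+\log5$, and its gain is the sum of the two gains.

For $\alpha\in[0,1]$ define three nonnegative functions of a state:
\begin{align*}
S_\alpha&:=\alpha D(\nu\|w)+(1-\alpha)D(\nu\|\mu)=D(\nu\|\mu)-\alpha L(\nu,w),\\
V_\alpha&:=\tau\bigl(\alpha\Delta(\nu\|w)+(1-\alpha)\Delta(\nu\|\mu)\bigr)=\tau\Delta(\nu\|\mu)-\alpha C(\nu,w),\\
U_\alpha&:=S_\alpha+V_\alpha .
\end{align*}
Put $\varphi_B=\nu_B/\nu$ (on the support of $\nu$) and $\psi_B=w_B/w$. Since $\E\nu_B=\nu$, the $S_\alpha$-gain of a move is
\begin{equation}\label{eq:gain}
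\E_{x,B}\bigl[\alpha\log\psi_B(x)-\log\varphi_B(x)\bigr]=\E_B\E_{\nu}G(\varphi_B,\psi_B),
\qquad G(a,b):=\alpha a\log b-a\log a .
\end{equation}
The function $G(a,b)=-\alpha a\log(a/b)-(1-\alpha)a\log a$ is jointly concave.

The first lemma converts $S_\alpha$-gain into $U_\alpha$-gain. It loses nothing when $\tau$ is large, which is why the running time does not grow with $1/\delta$.

\begin{lem}[Smoothing]\label{lem:smooth}
For every move $M$ there is a move of cost $\cost(M)+\log5$ whose $U_\alpha$-gain is at least the $S_\alpha$-gain of $M$.
\end{lem}

\begin{proof}
Use the transcript $(\text{smooth},B)$, with the same law of $B$ as in $M$. Its output is $w\psi_B'$, where $\psi'_B=R_w\psi_B$. Let the law of $x$ given $B$ be $\nu\varphi_B'$, where $\varphi_B'=R_\nu\varphi_B$. This is a distribution because $R_\nu$ preserves $\nu$. It averages to $\nu$ because $\E_B\varphi_B=1$. So we have defined a move of the stated cost.

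Let $\bar\varphi_B=(\nu\varphi_B')P/\nu P$ and $\bar\psi_B=(w\psi_B')P/wP$. By \eqref{eq:T} and the definition of $R_\pi$, for $x$ in the support of $\nu$,
\[
(1+\tau)\,(\varphi_B',\psi_B')(x)=(\varphi_B,\psi_B)(x)+\tau\sum_yP(y|x)\,(\bar\varphi_B,\bar\psi_B)(y).
\]
The same convex combination appears in both coordinates. Apply Jensen's inequality to $G$, and average over $x\sim\nu$ and over $B$. This gives
\[
(1+\tau)g'\ge g+\tau\bar g,
\]
where $g$ and $g'$ are the $S_\alpha$-gains of the old and new moves and $\bar g=\E_B\E_{\nu P}G(\bar\varphi_B,\bar\psi_B)$. Applying \eqref{eq:gain} on the output space shows that the $V_\alpha$-gain of the new move is $\tau(g'-\bar g)$. Its $U_\alpha$-gain is therefore $g'+\tau(g'-\bar g)\ge g$.
\end{proof}

The second lemma says that a move which creates large values of $\nu/w$ can be improved. For a move, write $\Lambda=\log(\nu(x)/w(x))$ and $\Lambda'=\log(\nu_B(x)/w_B(x))$.

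\begin{lem}[Clipping]\label{lem:clip}
For every move $M$ and all $K,b\ge0$ there is a move of cost at most $\cost(M)+\log5$ whose $S_\alpha$-gain exceeds that of $M$ by at least
\[
\alpha\bigl(\E(\Lambda'-K-b)_+-\E(\Lambda-K)_+\bigr)-2e^{-\alpha b/2}.
\]
\end{lem}

\begin{proof}
Let $\mathcal B$ be the event $\Lambda'>K+b$, let $\pi$ be its probability, and let $h$ be the binary entropy. Let $B^\flat$ be the idle transcript on $\mathcal B$, and $B$ otherwise. The move $(x,B^\flat)$ has cost at most $\max(\cost(M),\log5)$. By \eqref{eq:gain}, its $S_\alpha$-gain is $\alpha\E[1_{\mathcal B^c}\log\psi_B(x)]-I(x:B^\flat)$.

To bound the mutual information, note that $B^\flat$ is a function of the variable $\tilde B$ that equals $B$ off $\mathcal B$ and a new symbol $*$ on $\mathcal B$. For any distribution $\tilde Q$ we have $I(x:\tilde B)\le\E\log(\Pr[\tilde B|x]/\tilde Q(\tilde B))$. Take $\tilde Q(*)=\pi$ and $\tilde Q(B)=(1-\pi)\Pr[B]$. This gives
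\[
I(x:B^\flat)\le\E[1_{\mathcal B^c}\log\varphi_B(x)]+h(\pi).
\]
Since $\Lambda'-\Lambda=\log\varphi_B(x)-\log\psi_B(x)$, the gain therefore increases by at least
\[
\alpha\E[1_{\mathcal B}(\Lambda'-\Lambda)]+(1-\alpha)\E[1_{\mathcal B}\log\varphi_B(x)]-h(\pi).
\]
We have $\E[1/\varphi_B(x)]\le1$, so Jensen's inequality gives $\E[1_{\mathcal B}\log\varphi_B(x)]\ge\pi\log\pi\ge-h(\pi)$. On $\mathcal B$ we have $\Lambda'-\Lambda\ge(\Lambda'-K-b)_++b-(\Lambda-K)_+$. Finally
\begin{equation}\label{eq:h}
h(\pi)-a\pi\le\log(1+e^{-a})\le e^{-a}
\end{equation}
for all $a$, and $a=\alpha b/2$ gives $\alpha b\pi-2h(\pi)\ge-2e^{-\alpha b/2}$.
\end{proof}

Both lemmas extend to random states by applying them to each history.

\subsubsection{Choosing the moves}

The helper acts in stages. As $\alpha$ increases towards one, he is allowed to move $\nu$ further from $\mu$ in exchange for bringing $w$ closer to it. He pays a price $\gamma_i$ per unit of cost. The price rises geometrically, so that any move he makes was available more cheaply one stage earlier. This bounds how much he can gain from it.

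\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $D=D(\nu_0\|\mu)$. Flatness gives $D\ge c$ and $\log(\nu_0/\mu)\le D/c$. Put $q=1-\eps$ and $k'=k-\eps$. Let $n\ge1$ be the least integer with $q^n\log N\le\eps^2D$, and set
\begin{gather*}
\alpha_i=1-q^i,\qquad b=\frac2\eps\log\frac{n}{\eps^2c},\qquad K_i=\frac Dc+ib,\qquad K=\min(2K_n,\log N),\\
\gamma_i=\frac{\eps^5D}{K+7}\,q^{k'(n-i)},\qquad\Gamma=\frac1\eps\sum_{i=1}^n\gamma_i .
\end{gather*}
Then $\alpha_i\ge\eps$ for $i\ge1$. Since $1-q^{k'}\ge\eps/2$, we have $\Gamma\le\eps^3D$.

Start from $\sigma_0=(\nu_0,\mu)$. For $i=1,\dots,n$ choose a move $M_i$ from $\sigma_{i-1}$ that maximizes
\[
(U_{\alpha_i}\text{-gain})-\gamma_i\cdot\text{cost}
\]
to within $\gamma_i$. The supremum is finite because $U_\alpha\ge0$. Let $\sigma_i=(\nu_i,w_i)$ be the resulting random state. Let $p_i$ be the cost of $M_i$, let $g_i$ be its $U_{\alpha_i}$-gain, and let $r_i$ be its $V_{\alpha_i}$-gain. Every move $M$ from $\sigma_{i-1}$ then satisfies
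\begin{equation}\label{eq:opt}
U_{\alpha_i}\text{-gain of }M\ \le\ g_i+\gamma_i\bigl(\cost(M)-p_i+1\bigr).
\end{equation}

We track the following averages over $\sigma_i$:
\begin{gather*}
L_i=\E L(\nu_i,w_i),\qquad C_i=\E C(\nu_i,w_i),\qquad J_i=L_i+C_i,\qquad\Theta_i=\E\Theta(w_i),\\
v_i=\tau\E\Delta(\nu_i\|\mu),\qquad d_i=\E D(\nu_i\|\mu)+v_i,\qquad
t_i=\E\E_{\nu_i}\bigl(\log(\nu_i/w_i)-K_i\bigr)_+ .
\end{gather*}
Here $L_0=C_0=t_0=0$, and $v_0\le\eps^2D$ by \eqref{eq:assume}. Convexity gives $d_i\ge d_{i-1}$, and \eqref{eq:C} gives $v_i\ge C_i$. With $z_i=J_i-J_{i-1}$,
\begin{equation}\label{eq:gr}
g_i=\alpha_iz_i-(d_i-d_{i-1}),\qquad r_i=\alpha_i(C_i-C_{i-1})-(v_i-v_{i-1}).
\end{equation}

\medskip\noindent\textbf{Step 1: five comparisons.}
We claim that for $1\le i\le n$,
\begin{align}
g_i&\ge\gamma_i(p_i-5),\label{eq:c1}\\
r_i&\ge-5\gamma_i,\label{eq:c2}\\
\alpha_i(t_i-t_{i-1})&\le r_i+5\gamma_i+2\eps^2c/n,\label{eq:c3}\\
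\alpha_i(\beta L_i-C_i+\Theta_i)&\le5\gamma_i,\label{eq:c4}\\
g_i-\eps q^{i-1}z_i&\le\gamma_{i-1}(p_i+5).\label{eq:c5}
\end{align}
Each follows from \eqref{eq:opt} and $1+2\log5<5$.
\begin{itemize}
\item For \eqref{eq:c1}, take $M$ to be idle.
\item For \eqref{eq:c2}, apply Lemma~\ref{lem:smooth} to $M_i$, whose $S_{\alpha_i}$-gain is $g_i-r_i$.
\item For \eqref{eq:c3}, apply Lemma~\ref{lem:clip} to $M_i$ with threshold $K_{i-1}$, and then apply Lemma~\ref{lem:smooth}.
\item For \eqref{eq:c4}, follow $M_i$ by descend. By \eqref{eq:descend}, the extra gain is the left side of \eqref{eq:c4}.
\item The left side of \eqref{eq:c5} is the $U_{\alpha_{i-1}}$-gain of $M_i$. For $i\ge2$, apply \eqref{eq:opt} at stage $i-1$ to $M_{i-1}$ followed by $M_i$. For $i=1$ the left side is $d_0-d_1\le0$.
\end{itemize}

\medskip\noindent\textbf{Step 2: two identities.}
Put $\omega_i=q^i-q^{i+1}$ for $i<n$ and $\omega_n=q^n$. These weights are positive and sum to $q$. Let
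\[
Z:=\sum_iq^iz_i=\sum_i\omega_iJ_i,\qquad E:=\E D(\nu_n\|w_n).
\]
By \eqref{eq:gr} and \eqref{eq:c1} we have $z_i\ge-5\gamma_i/\eps$, so $Z\ge-5\Gamma$. Summing the two equations in \eqref{eq:gr} over $i$, and using $d_n-J_n=E+v_n-C_n$, gives
\begin{align}
D+v_0&=\sum_ig_i+Z+(v_n-C_n)+E,\label{eq:id1}\\
v_0&=\sum_ir_i+\sum_i\omega_iC_i+(v_n-C_n).\label{eq:id2}
\end{align}

\medskip\noindent\textbf{Step 3: the total cost.}
In this step implied constants may depend on $k$ and $\eps$. By \eqref{eq:c1} and \eqref{eq:id1},
\[
\sum_ip_i\le\frac1{\gamma_1}\sum_i(g_i+5\gamma_i)\le\frac{D+v_0+10\Gamma}{\gamma_1}\le\frac{2D}{\gamma_1}.
\]
Let $\rho=\max(1,(\log N)/D)$. Then $q^{-(n-1)}\le\rho/\eps^2$ and $n=O(1+\log\rho)$. So $D/\gamma_1=O((K+7)\rho^{k'})$. If $D\ge\log N$, this is $O(\log N)$. Otherwise $K+7=O(D(1+\log\rho)^2)=O(D\rho^\eps)$, and so
\begin{equation}\label{eq:cost}
D/\gamma_1=O(D\rho^k)=O((\log N)^k),
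\end{equation}
because $k\ge1$ and $D\ge c$. Thus $D/\gamma_1=O((\log N)^k)$ in both cases.

Suppose that $\Theta_i<-\gamma_i$ for some $i$. We always have $\Theta(w_i)\ge-\log(1/\mu_*)$. Hence
\begin{equation}\label{eq:margin}
\Pr\bigl[\Theta(w_i)<-\gamma_i/2\bigr]\ge\frac{\gamma_1}{2\log(1/\mu_*)},
\end{equation}
and on this event $\Descend(w_i)$ is a witness. The moves $M_1,\dots,M_i$ followed by descend form one move from $\sigma_0$. Its cost is at most $\sum_jp_j+(n+1)\log5=O((\log N)^k)$. By the definition of cost, the unbiased procedure $\Grow(\mu)$ produces the same transcripts with probability at least $\exp(-O((\log N)^k))$ times the right side of \eqref{eq:margin}. This is the conclusion of the proposition.

It remains to refute the assumption that $\Theta_i\ge-\gamma_i$ for every $i$. From here on implied constants are absolute, except in $O_k$.

\medskip\noindent\textbf{Step 4: an upper bound on $Z$.}
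Now \eqref{eq:c4} gives $C_i\ge\beta L_i-6\gamma_i/\eps$. Equivalently, $(1+\beta)C_i\ge\beta J_i-6\gamma_i/\eps$. Hence
\[
\sum_i\omega_iC_i\ge\frac{\beta}{1+\beta}Z-6\Gamma .
\]
Together with \eqref{eq:c2}, this shows that each of the three terms on the right of \eqref{eq:id2} is at least $-O(\Gamma)$. So each is at most $v_0+O(\Gamma)$:
\begin{equation}\label{eq:three}
\sum_ir_i\le v_0+O(\Gamma),\qquad v_n-C_n\le v_0+O(\Gamma),\qquad
Z\le(1+\beta)\frac{\Delta(\nu_0\|\mu)}{\lambda}+O(\eps D).
\end{equation}
The last bound uses $v_0/\beta=\Delta(\nu_0\|\mu)/\lambda$ and $\Gamma/\beta\le\eps D$.

\medskip\noindent\textbf{Step 5: $w_n$ is close to $\nu_n$.}
The right side of \eqref{eq:c3} is nonnegative by \eqref{eq:c2}. Dividing by $\alpha_i\ge\eps$, summing, and using \eqref{eq:three}, we get
\[
t_n\le\eps^{-1}\bigl(v_0+O(\Gamma)+2\eps^2c\bigr)=O(\eps D).
\]

Consider one further move from $\sigma_n$. Let $H=\emptyset$ if $2K_n\ge\log N$, and otherwise let $H=\{x:\nu_n(x)>e^{2K_n}w_n(x)\}$. For $x\notin H$ use the transcript $(\text{seed},x)$, and for $x\in H$ use idle. Off $H$ we have $\nu_n\le e^K(w_n+\unif)$. So this move costs at most $K+\log10$.

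The move increases the average of $D(\nu\|\mu)$ by a mutual information, which is at most $\log N$. With $\pi=\nu_n(H)$, the average of $D(\nu\|w)$ after the move is at most
\[
\log\frac1{1-\xi}+\E\Bigl[\E_{\nu_n}\bigl[1_H\log(\nu_n/w_n)\bigr]+\pi\log\frac1\pi\Bigr]
\le2\xi+3t_n+e^{-K_n}=O(\eps D).
\]
Here we used that $\log(\nu_n/w_n)\le2(\log(\nu_n/w_n)-K_n)$ on $H$, that $K_n\E\pi\le t_n$, and \eqref{eq:h} with $a=K_n$. The $S_{\alpha_n}$-gain of the move is therefore at least $\alpha_n(E-O(\eps D))-q^n\log N$.

Apply Lemma~\ref{lem:smooth} to this move and append the result to $M_n$. Since $1+\log250<7$, inequality \eqref{eq:opt} gives
\[
\alpha_n\bigl(E-O(\eps D)\bigr)-q^n\log N\le\gamma_n(K+7)=\eps^5D .
\]
As $q^n\log N\le\eps^2D$ and $\alpha_n\ge\eps$, we conclude that $E=O(\eps D)$.

\medskip\noindent\textbf{Step 6: a lower bound on $Z$.}
By \eqref{eq:c1} we have $\gamma_{i-1}(p_i+5)\le q^{k'}(g_i+10\gamma_i)$. Substituting this in \eqref{eq:c5} and summing over $i$ gives
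\[
\sum_ig_i\le\frac{\eps}{q(1-q^{k'})}\,Z+20\Gamma,
\qquad\text{where}\quad\frac{\eps}{q(1-q^{k'})}=\frac1k+O_k(\eps).
\]
Insert this, the bound on $E$, and \eqref{eq:three} into \eqref{eq:id1}. The result is
\[
D\le\Bigl(1+\frac1k+O_k(\eps)\Bigr)\frac{\Delta(\nu_0\|\mu)}{\lambda}+O(\eps D).
\]
For $A_k$ large enough and $\eps$ small enough, this contradicts \eqref{eq:assume}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every candidate for $\hat\delta$ is at least $\delta$. If $\delta_2\le(1+\eps)\delta$, we are done. Otherwise $\delta>0$, and Lemma~\ref{lem:flat} gives a $c$-flat $\nu_0$ whose ratio is at most $(1+\eps)\delta$. Let $\lambda$ be the least power of $1+\eps$ that is at least $(1+1/k+A_k\eps)(1+\eps)\delta$. It lies in the range that the algorithm tries, and it satisfies \eqref{eq:assume}. By Proposition~\ref{prop:main}, with probability $1-2^{-s}$ some run for this $\lambda$ returns a witness. Then $\hat\delta<\lambda\le(1+1/k+O_k(\eps))\delta$.

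There are $O(\eps^{-1}\log(1/\mu_*))$ values of $\lambda$. Appendix~\ref{app:precision} bounds the time of each run.
\end{proof}

\appendix

\section{Flat test distributions}\label{app:flat}

This appendix proves Lemma~\ref{lem:flat}. Expectations are over $x\sim\mu$ and $y\sim P(\cdot|x)$. The identity $\E\Phi(f,m)=\Ent f+\Phi(\E f,m)$ gives
\begin{equation}\label{eq:var}
\Ent f=\min_{m>0}\E\Phi(f(x),m),\qquad\Delta[f]=\min_{m(\cdot)>0}\E\Phi(f(x),m(y)).
\end{equation}
The minimizers are the mean and the conditional mean. We need two properties of $\Phi$.

First, $\Phi(a,m)$ is the integral of $1/u$ over the triangle of pairs $(u,v)$ with $v$ between $m$ and $a$, and $u$ between $m$ and $v$. Clipping both $a$ and $m$ to an interval $I$ restricts this integral to $I\times I$. So if the functions $f_j$ are the clippings of $f$ to intervals with disjoint interiors, \eqref{eq:var} gives
\begin{equation}\label{eq:layers}
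\sum_j\Delta[f_j]\le\Delta[f].
\end{equation}

Second, peaks can be enlarged and holes can be made shallower at no loss. Let $a^{(\kappa)}$ be the number on the same side of $1$ as $a$ with $\Phi(a^{(\kappa)},1)=\kappa\Phi(a,1)$.

\begin{lem}\label{lem:rescale}
If $a,m\ge1$ and $\kappa\ge1$, or if $a,m,\kappa\in(0,1]$, then $\Phi(a^{(\kappa)},m^{(\kappa)})\le\kappa\Phi(a,m)$. Consequently
\begin{equation}\label{eq:holes}
\bigl(\sqrt{\Phi(a,1)}-\sqrt{\Phi(m,1)}\bigr)^2\le\Phi(a,m)\qquad\text{for }a,m\in(0,1].
\end{equation}
\end{lem}

\begin{proof}
Put $\kappa=e^t$, $a^{(\kappa)}=e^u$ and $m^{(\kappa)}=e^v$. Let $F(u)=(e^u-1)/u=\int_0^1e^{ru}dr$. Differentiating the definition gives $\frac d{dt}e^u=e^u-F(u)$, and likewise for $v$. Hence
\[
\frac d{dt}\Phi(e^u,e^v)=\Phi(e^u,e^v)-(u-v)\bigl[F(u)-F(v)F(u-v)\bigr].
\]
The function $\log F$ is convex and $F(0)=1$. So for $v\ge0$ the ratio $F(v+z)/F(z)$ is nondecreasing in $z$, and it equals $F(v)$ at $z=0$. The bracket therefore has the sign of $u-v$, and $e^{-t}\Phi(e^u,e^v)$ is nonincreasing in $t$. For $v\le0$ the signs are reversed and it is nondecreasing. This proves the first claim.

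For \eqref{eq:holes}, divide by $\kappa$ and let $\kappa\to0$, using $a^{(\kappa)}=1-\sqrt{2\kappa\Phi(a,1)}+o(\sqrt\kappa)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Taking $f=1+tg$ with $t\to0$ gives $\delta\le\delta_2$. Conversely, $\Phi(a,m)\ge(\sqrt a-\sqrt m)^2$ gives $\Delta[f]\ge\delta_2\Var\sqrt f$. When $\E f=1$ we have $\Ent f\le\Var f\le(4/\mu_*)\Var\sqrt f$. So $\delta\ge\mu_*\delta_2/4$.

For the second assertion we may now assume $\delta>0$. Let $\eta>0$ be small. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in everything else. Choose $f>0$ with $\E f=1$, $D:=\Ent f>0$ and $\Delta[f]\le(1+\eta)\delta D$. Let $\delta'$ be the minimum of $\delta_2$ and the infimum of the ratio in \eqref{eq:delta} over $c$-flat distributions, where $c=c(\eta)$ is sufficiently small. It suffices to prove
\begin{equation}\label{eq:goal}
\Delta[f]\ge(1-o(1))\,\delta'D,
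\end{equation}
since then $\delta'<(1+\eps)\delta$ for $\eta$ small in terms of $\eps$.

\medskip\noindent\textbf{Cutting into layers.}
Put $D_0=\eta^3e^{-2/\eta}/2$. Let $\theta_*=\log(1/\eta)$ if $D\ge D_0$, and $\theta_*=\eta e^{-1/\eta}$ otherwise. For $W$ uniform in $[0,1]$ and $j\ge0$, set $\theta_j=\theta_*e^{(j+W)/\eta}$ and $b_j=e^{\theta_j}$. Let $f_-=\min(f,b_0)$, and let $f_j$ be $f$ clipped to $[b_j,b_{j+1}]$. Put
\[
E_-=\E\Phi(f_-,1),\qquad E_j=\E\Phi(f_j,b_j).
\]
The difference $D-E_--\sum_jE_j$ is the expected integral of $1/u$ over the pairs $1<u<v<f(x)$ that are separated by some $b_j$. A given pair is separated with probability at most $\eta\log(\log v/\log u)$ over $W$. For $a>1$,
\[
\int_1^a\!\!\int_1^v\log\frac{\log v}{\log u}\,\frac{du}u\,dv=\int_1^a\log v\,dv=\Phi(a,1).
\]
So we can fix $W$ with $E_-+\sum_jE_j\ge(1-\eta)D$.

\medskip\noindent\textbf{The upper layers.}
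Discard the layers with $E_j<\eta2^{-j-1}D$. This loses at most $\eta D$. Consider any other layer. By Markov's inequality and $\Phi(e^\theta,1)\ge\theta^2/2$ for $\theta\ge0$,
\[
\pi:=\Pr[f>b_j]\le\min\bigl(e^{-\theta_j},\,2D/\theta_*^2\bigr)\le\eta .
\]
The function $f_j/b_j\ge1$ has mean at most $2$ and is not identically one. So there is $\kappa\ge1$ for which $g:=(f_j/b_j)^{(\kappa)}$ has mean exactly $2$. Let $H:=\E\Phi(g,1)=\kappa E_j/b_j$. Jensen's inequality on the event $g>1$ gives
\[
H\ge\pi\Phi(1+1/\pi,1)\ge\log(1/\pi)-1 .
\]
Hence $\Ent g=H-\Phi(2,1)=(1-o(1))H$, and we may assume $H\ge1$.

By the bound on $\pi$, both $\theta_j$ and $\max(0,\log(1/D))$ are $O_\eta(H)$. Therefore so are $j$ and $\theta_{j+1}$. Since $\Phi(a,1)\ge a$ for $a\ge e^2$, we have $\max g\le e^2+\kappa b_{j+1}^2$. Also $\kappa\le Hb_j2^{j+1}/(\eta D)$. It follows that $\log\max g=O_\eta(H)$. So $g\mu/2$ is $c$-flat for a suitable $c(\eta)$. By Lemma~\ref{lem:rescale} and \eqref{eq:var},
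\[
\Delta[f_j]\ge\frac{b_j}\kappa\Delta[g]\ge\frac{b_j}{\kappa}\,\delta'\Ent g=(1-o(1))\,\delta'E_j .
\]

\medskip\noindent\textbf{The bottom layer.}
Let $z=1-\E f_-=\E(f-b_0)_+$. Since $\Phi(a,1)\ge\theta_0(a-b_0)_+$, we have $z\le\min(1,D/\theta_*)$. With either choice of $\theta_*$ this gives $z^2=o(1)D$. Thus
\[
\Ent f_-=E_--\Phi(1-z,1)\ge E_--z^2=E_--o(1)D .
\]
We claim that $\Delta[f_-]\ge\delta'(\Ent f_--o(1)D)$.

Suppose first that $D\ge D_0$. The claim is trivial if $\Ent f_-\le\eta D$. Otherwise $\nu=f_-\mu/\E f_-$ satisfies $D(\nu\|\mu)\ge\eta D_0/\E f_-$ and $\log\max(\nu/\mu)\le\theta_0+1/\E f_-$. As $\E f_-\le1$ and $\theta_0=O_\eta(1)$, the distribution $\nu$ is $c$-flat for a suitable $c(\eta)$. The claim follows.

Suppose now that $D<D_0$. Then $b_0=1+o(1)$ and $z=o(1)$. Let $g=f_-/b_0\le1$, and let $\chi(a)=\sqrt{\Phi(a,1)}$ on $[0,1]$. By \eqref{eq:holes} and \eqref{eq:var},
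\[
\Delta[g]\ge\delta_2\Var\chi(g).
\]
Define $m\in[0,1]$ by $\chi(m)=\E\chi(g)$. We have $\E\chi(g)^2=\Ent g+\Phi(\E g,1)=o(1)$, so $m=1-o(1)$. The function $\chi$ is continuous on $[0,1]$ and continuously differentiable on $(0,1]$. Hence the ratio $(\chi(a)-\chi(m))^2/\Phi(a,m)$ extends continuously to $(a,m)\in[0,1]\times[\frac12,1]$. It equals one when $m=1$. By uniform continuity,
\[
\Var\chi(g)\ge(1-o(1))\E\Phi(g,m)\ge(1-o(1))\Ent g .
\]
Multiplying by $b_0$ and using $\Ent f_-\le D$ proves the claim.

Adding the bounds for all layers and using \eqref{eq:layers} gives \eqref{eq:goal}.
\end{proof}

\section{Finite precision}\label{app:precision}

Abort any run of $\Grow$ that makes more than $\ell$ calls, where $\ell$ is a large constant times $(\log N)^k+\log s$. A run is aborted with probability $e^{-\Omega(\ell)}$. This is less than half the success probability in Proposition~\ref{prop:main}.

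Let $m(w)=\log(1/\min_xw(x))$. A seed has $m\le\log(N/\xi)$. Since $R_w$ is stochastic, $m(\Smooth(w,v))\le m(w)+m(v)$. For $w'=\Descend(w)$, take the point $x$ that minimizes $w'/\mu$. There $c_{w'}(x)\le0$, so \eqref{eq:descend} with $\nu=\mathbf 1_x$ gives $m(w')\le2m(w)+2\log(1/\mu_*)$. Hence $m\le2^{O(\ell)}\poly(s)$ throughout a run, and this remains true under the rounding below.

We compute each $\Smooth$ and $\Descend$ as a rational distribution whose entries are within a factor $e^{\pm\zeta}$ of the exact result for the actual arguments, where $\zeta=2^{-\poly(s)}$. The first is a linear system. The second minimizes a strongly convex function whose minimizer has a known lower bound on its entries, so the ellipsoid method applies~\cite{GLS88}. Both take time $2^{O(\ell)}\poly(s)=\poly(s)\exp(O((\log N)^k))$.

Now define moves using the rounded procedure. Rounding $w$ changes $U_\alpha(\nu,w)$ by at most $(1+2\tau)\zeta$. We have $\tau\le2^{\poly(s)}$, because a nonzero $\delta_2$ is at least $2^{-\poly(s)}$. Step~3 gives $1/\gamma_1=O((\log N)^k)$. So we can make this change at most $\gamma_1/4$. Each comparison in Steps~1 and~5 uses Lemma~\ref{lem:descend} or Lemma~\ref{lem:smooth} at most once, for its final operation. The constants $5$ and $7$ there exceed $1+2\log5$ and $1+\log250$ by more than $1/4$. All the comparisons therefore hold as written.

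Finally, by \eqref{eq:margin} and Lemma~\ref{lem:descend}, the witnesses we obtain satisfy $\lambda D(w\|\mu)-\Delta(w\|\mu)>\gamma_1/(2\tau)$ before the last rounding. That rounding changes $D(w\|\mu)$ and $\Delta(w\|\mu)$ by $O(\zeta(1+\log(1/\mu_*)))$. For small enough $\zeta$ they remain witnesses with margin $2^{-\poly(s)}$. In the last step of the algorithm we may thus ignore any $w$ with $D(w\|\mu)<2^{-\poly(s)}$, and round the other ratios and $\delta_2$ upwards to $\poly(s)$ bits. This keeps $\hat\delta\ge\delta$ and preserves the approximation factor.

\end{document}
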